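# Efficient additive posteriors with bounded pseudo-influence: a sharp threshold for tame losses in regular models

Claude

*Autonomous unpublished manuscript*

**Abstract** A pseudo-posterior based on an additive loss can be updated sequentially, and its pseudo-influence function is bounded when the loss is. We determine how precise such a posterior can be. Let $\gamma$ be the largest change in log posterior odds, auxiliary variables included, that replacing one observation can cause. Suppose that the posterior is asymptotically normal about a regular estimator, with covariance at most $\tau$ times that of the ordinary posterior. For regular models with common support and a compact convex parameter set, we identify the infimum of $\tau\gamma$ over all priors, auxiliary variables and tame losses, that is, losses of root-$n$ Rademacher complexity. The infimum is approached by an explicit posterior on two copies of the parameter. Its mean is fully efficient, and its error is almost linear in a small fraction of contamination. For $\tau=1$ it merges in total variation with the ordinary posterior. For an unrestricted normal mean the threshold is $\sqrt{2\pi e}$. If the variance is also unrestricted, the threshold is infinite.

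**Keywords** Pseudo-posterior · Pseudo-influence function · Efficiency · Proper scoring rule · Bernstein–von Mises theorem

## 1 Introduction

The ordinary posterior is asymptotically efficient and absorbs a new observation by a single multiplication, but one outlier may move it arbitrarily far. Robust replacements have usually kept only one of these two virtues. Hooker and Vidyashankar (2014) kept efficiency by using a disparity between the model and a kernel density estimate; their criterion is not a sum over the observations. Ghosh and Basu (2016), hereafter GB, kept additivity by using the density power divergence of Basu et al. (1998), and accepted a loss of efficiency. GB also introduced the pseudo-influence function, which measures the effect of contamination on the whole posterior.

Additive pseudo-posteriors are now widely used (Bissiri et al. 2016). Boundedness of the pseudo-influence function, or of a close variant, has become a standard certificate of their robustness (Matsubara et al. 2022; Marusic et al. 2025; Fujisawa et al. 2026). Their limit theory for a given loss is well understood (Chernozhukov and Hong 2003; Miller 2021). What appears to be missing is the counterpart of the optimality problem of Hampel (1974). Given a bound on the pseudo-influence, how precise can an additive posterior be? Can it match the ordinary posterior?

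The closest efficient proposals leave the additive class. The $\rho$-posterior of Baraud and Birgé (2020) involves a supremum over a second parameter. The dual divergence posterior of Cherfi (2011) is additive for a fixed "escort" parameter, but efficiency is obtained by setting the escort equal to the true value or to an estimate of it. In differential privacy, where the same notion of sensitivity arises, the cost of particular bounded losses has been studied by Wang et al. (2015), Foulds et al. (2016) and Jewson et al. (2023).

In this paper we answer both questions for regular parametric models, on compact convex parameter sets and, for a class of location families, on all of $\mathbb R^p$. With $\gamma$ and $\tau$ as in the abstract, we exhibit a constant $\Gamma$ of the model with two properties.

1. If $\tau\gamma>\Gamma$, there is one bounded loss, independent of the sample size, with sensitivity at most $\gamma$, whose posterior is centred at an efficient estimator and has $\tau$ times the ordinary covariance.
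2. If $\tau\gamma<\Gamma$, no uniformly tame sequence of losses gives a normal limit of this precision about a regular estimator. This holds for all priors and auxiliary variables, even if they change with the sample size.

Thus bounded pseudo-influence costs nothing in the efficiency of the point estimate. Above the threshold it also costs nothing in the size of credible sets, and below the threshold the cost is known exactly.

The construction uses the dual representation of divergences (Liese and Vajda 2006; Broniatowski and Keziou 2009) and the classical idea of refining a robust initial estimate (Yohai 1987). The new step is to make the escort a random parameter, held in place by a bounded scoring rule, so that both stages occur within one additive update. The lower bound uses the link between proper scoring rules and convex functions (Savage 1971).

Section 2 defines the proposed posterior. Its efficiency is established in Sect. 3 and its behaviour under contamination in Sect. 4. Section 5 gives the lower bound, Sect. 6 evaluates the threshold in examples, and Sect. 7 discusses the scope of the results. Proofs are collected in the Appendix.

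## 2 The anchored posterior density

Let $\{f_\theta:\theta\in\Omega\}$ be densities with respect to a $\sigma$-finite measure $\mu$, where $\Omega\subset\mathbb R^p$ is open and convex. We write $P_\theta k=\int kf_\theta\,d\mu$ and $\langle k,l\rangle=\int kl\,d\mu$. The likelihood score is $u_\theta=\nabla\log f_\theta$, and $I(\theta)$ is the Fisher information.

### 2.1 Additive posteriors and their sensitivity

An *additive posterior* is specified by a measurable space $Z$, a prior $\Pi$ on it, a measurable map $\vartheta:Z\to\mathbb R^p$, and a jointly measurable real *gain* (negative loss) $q$. It is given by

$$\Pi(dz\mid X)\propto\exp\Big\{\sum_{i=1}^n q(z,X_i)\Big\}\Pi(dz),\tag{1}$$

and is assumed to be proper. Inference uses the law of $\vartheta(z)$, which we call the $\theta$-marginal. The $R^{(\alpha)}$-posterior of GB has $z=\theta$ and $q=\alpha^{-1}f_\theta^\alpha(x)-(1+\alpha)^{-1}\int f_\theta^{1+\alpha}$.

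The *sensitivity* of $q$ is

$$\gamma(q)=\sup_{z,z',x,y}|q(z,x)-q(z,y)-q(z',x)+q(z',y)|.\tag{2}$$

This is the largest change in log posterior odds caused by replacing one observation. In the present notation, the pseudo-influence function of GB, Eq. (18), at a distribution $G$ is $\mathcal I(z;y;G)=n\{k(z,y)-Ek(\cdot,y)\}$. Here $k(z,y)=q(z,y)-\int q(z,\cdot)\,dG$, and $E$ is posterior expectation. Taking differences in $z$ and $y$ shows that

$$n\gamma(q)/4\le\sup_{z,y}|\mathcal I(z;y;G)|\le n\gamma(q).$$

So the pseudo-influence is bounded exactly when $\gamma(q)<\infty$.

We call $q$ *tame*, with constant $T$, if $q(z,x)=a(z)+a'(x)+g(z,x)$, where the class $\{g(z,\cdot)\}$ is pointwise measurable and

$$E\sup_z\Big|\sum_{i=1}^m\zeta_i\,g(z,x_i)\Big|\le T\sqrt m\quad\text{for all }m\text{ and }x_1,\dots,x_m.\tag{3}$$

The $\zeta_i$ are independent random signs. Taking $m=1$ gives $|g|\le T$.

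Condition (3) holds for bounded VC-subgraph classes, for bounded gains that are uniformly Hölder in a compact Euclidean parameter, and for bounded sets in a reproducing kernel Hilbert space with bounded kernel. On a finite sample space every gain of finite sensitivity is tame.

### 2.2 Anchor scores

The following conditions are in force throughout.

**(A1)** The model is identifiable. For each $x$, $f_\theta(x)$ is positive and continuously differentiable in $\theta$. The matrix $I(\theta)$ is continuous and positive definite. For each compact $K\subset\Omega$, the function $M_K(x)=1+\sup_{\theta\in K}|u_\theta(x)|$ satisfies $\sup_{\theta\in K}P_\theta M_K^3<\infty$.

**(A2)** The map $\theta\mapsto f_\theta$ is twice continuously differentiable from $\Omega$ to $L_1(\mu)$.

They hold for minimal regular exponential families and for the logistic and Cauchy location families. Under (A1) the map $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L_2(\mu)$. Hence, uniformly on compact sets,

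$$H(\theta,c):=2\int(\sqrt{f_\theta}-\sqrt{f_c})^2d\mu=\tfrac12(\theta-c)^TI(c)(\theta-c)+o(|\theta-c|^2).\tag{4}$$

Let $\Theta\subset\Omega$ be closed and convex with nonempty interior. An *anchor score* on $\Theta$ is a bounded measurable function $S(c,x)=S_c(x)$, Lipschitz in $c$ uniformly in $x$, such that for some $\delta>0$

$$D_S(\theta,c):=P_\theta(S_\theta-S_c)\ge\min\{H(\theta,c),\delta\},\qquad\theta,c\in\Theta.\tag{5}$$

It is thus a scoring rule that is strictly proper on the model and has curvature at least the Fisher information. For a normal mean, any sufficiently large multiple of the gain of GB is an example. Define

$$\Gamma(\Theta)=\inf\{\gamma(S):S\text{ is an anchor score on }\Theta\}.\tag{6}$$

Lemma 1 in the Appendix shows that $\Gamma(\Theta)<\infty$ when $\Theta$ is compact.

### 2.3 The construction

We treat two cases.

**(C)** $\Theta$ is compact and $S$ is any anchor score on it.

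**(L)** $\Theta=\mathbb R^p$ and $f_\theta(x)=f(x-\theta)$. The anchor score is $S_c(x)=\rho(x-c)$, where $\rho$ is Lipschitz and $|\rho(x)|\le Ce^{-|x|}$.

First we choose a weight that is small at outlying points. Fix a nonincreasing function $\omega:(0,1]\to[1,\infty)$ with $\omega(t)\to\infty$ as $t\to0$, as slowly as desired. For $M\ge1$ put

$$W(M)=\min\big\{1/M,\ \inf\{t:\omega(t)<M\}\big\},$$

with $\inf\emptyset=1$. This function is positive and nonincreasing. In case (C) let $w(c,x)=W(M_\Theta(x))$. In case (L) let

$$w(c,x)=\int_{|x-c|}^\infty e^{-t}W(\bar M(t))\,dt,\qquad\bar M(t)=1+\sup_{|y|\le t+2}|\nabla\log f(y)|.$$

Now let $Z=\{(\theta,c)\in\Theta^2:|\theta-c|\le1\}$ and $\vartheta(\theta,c)=\theta$. Give $\theta$ any proper prior density $\pi$ with finite mean. Given $\theta$, let the *anchor* $c$ be uniform on its range. For $0<\eta\le\min(\delta,1)/2$ define

$$v_z(x)=\operatorname{clip}\Big(\frac{f_\theta(x)}{f_c(x)}-1;\ \eta\,w(c,x)\Big),\tag{7}$$

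where $\operatorname{clip}(t;a)$ is the point of $[-a,a]$ nearest to $t$. The *anchored gain* is

$$q(z,x)=(1+\eta)S_c(x)+v_z(x)-P_c\big(v_z+\tfrac12v_z^2\big).\tag{8}$$

For $\tau>0$, the *anchored posterior* is (1) with gain $q/\tau$.

The gain does not depend on $n$ and involves no density estimate. The joint posterior of $(\theta,c)$ from one batch of data therefore serves as the prior for the next.

## 3 Asymptotic efficiency

Let $X_1,\dots,X_n$ be i.i.d. from $f_{\theta_0}$, and put

$$\Delta_n=n^{-1/2}\sum_{i=1}^nu_{\theta_0}(X_i),\qquad\theta_n^*=\theta_0+n^{-1/2}I(\theta_0)^{-1}\Delta_n.$$

**Theorem 1** *Assume (A1), (A2) and case (C) or (L). The anchored gain is tame, and*

$$\gamma(q)\le(1+\eta)\gamma(S)+4\eta.$$

*Let $\theta_0$ be an interior point of $\Theta$ at which $\pi$ is continuous and positive. Then the $\theta$-marginal $\Pi_n^\theta$ of the anchored posterior satisfies*

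$$\big\|\Pi_n^\theta-N\big(\theta_n^*,\ \tau I(\theta_0)^{-1}/n\big)\big\|_{TV}\to0\tag{9}$$

*in probability, and its mean is $\theta_n^*+o_P(n^{-1/2})$.*

The posterior mean is therefore regular and efficient for every $\tau$. The ordinary posterior satisfies (9) with $\tau=1$ (van der Vaart 1998, Sect. 10.2). For $\tau=1$ the two posteriors thus merge in total variation, and the usual credible intervals have their nominal asymptotic coverage.

The mechanism is as follows. Near $(\theta_0,\theta_0)$ the last two terms of (8) act like $\log f_\theta-\log f_c$. This draws $\theta$ towards the maximum likelihood estimator but drives $c$ away from it. Condition (5) ensures that the anchor score overcomes the repulsion. The two parameters then separate asymptotically, and the inefficiency of $S$ affects only $c$.

## 4 Robustness properties: contamination in data

By (2), replacing $m$ observations changes every anchored posterior probability by a factor of at most $e^{m\gamma(q)/\tau}$, at every sample size. The next theorem deals with a growing number of outliers.

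**Theorem 2** *Under the conditions of Theorem 1 there is $\varepsilon_0>0$, depending on $\theta_0$ and on the construction, with the following property. Suppose that at most $n\varepsilon_n$ observations are replaced by arbitrary values, possibly after inspection of the sample, where $\varepsilon_n>0$ and $\varepsilon_n\omega(\varepsilon_n)\le\varepsilon_0$. Then the anchored posterior $\tilde\Pi_n$ computed from the altered sample satisfies*

$$\int|\theta-\theta_0|\,d\tilde\Pi_n=O_P\big(n^{-1/2}+\varepsilon_n\omega(\varepsilon_n)\big).$$

**Remark 1** If $u_{\theta_0}$ is essentially unbounded, no efficient estimator satisfies this bound with $\omega\equiv1$. Indeed, contaminate with probability $n^{-1/2}$ by $P_{\theta_0}(\cdot\mid A)$. By Le Cam's third lemma, the limit law of the normalized error is shifted by $I(\theta_0)^{-1}E(u_{\theta_0}\mid A)$, and the choice of $A$ makes this arbitrarily large. The arbitrarily slow factor $\omega$ is therefore unavoidable.

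**Remark 2** There is no conflict with Hampel's theory. The gain (8) is bounded, but its gradient in $\theta$ on the diagonal $\theta=c$ is the likelihood score. As with the minimum Hellinger distance estimator (Beran 1977), the linear approximation at the model does not describe the effect of gross errors.

## 5 The least possible sensitivity

A *tame scheme* is a sequence of additive posteriors, one for each $n$, whose gains are tame with a common constant. The space $Z$, the prior, the map $\vartheta$ and the gain may all depend on $n$, but not on the data. The sensitivity of the scheme is $\gamma=\sup_n\gamma(q_n)$.

We call the scheme *$\tau$-precise on $\Theta$* if there are estimators $\hat\theta_n$ such that, at each interior point $\theta$, the sequence $\hat\theta_n$ is regular and

$$\big\|\Pi_n^\theta-N(\hat\theta_n,V(\theta)/n)\big\|_{TV}\to0\ \text{ in }P_\theta\text{-probability},\qquad0<V(\theta)\le\tau I(\theta)^{-1}.\tag{10}$$

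Regularity means that, under $\theta_n=\theta+h/\sqrt n$, the error $\sqrt n(\hat\theta_n-\theta_n)$ has a limit law that does not depend on $h$. The estimator need not be efficient, and the gain need not be continuous.

**Theorem 3** *Assume (A1) and (A2), and let $\Theta\subset\Omega$ be compact and convex with nonempty interior. Every tame scheme that is $\tau$-precise on $\Theta$ satisfies*

$$\tau\gamma\ge\Gamma(\Theta).$$

The proof shows that any such scheme contains an anchor score, obtained by averaging its gain over the posterior and over the sample. Choosing $S$ nearly optimal and $\eta$ small in Theorem 1 gives the matching upper bound.

**Corollary 1** *Under the conditions of Theorem 3, for every $\tau>0$ the infimum of the sensitivity over tame $\tau$-precise schemes equals $\Gamma(\Theta)/\tau$. The infimum is unchanged if one also requires a gain and prior independent of $n$, only $p$ auxiliary parameters, and an efficient posterior mean.*

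## 6 Examples: location families and the normal model

For many location families the threshold has a closed form. Below, $\Delta f$ denotes the Laplacian of $f$.

**Theorem 4** *Let $f(x-\theta)$, $\theta\in\mathbb R^p$, satisfy (A1) and (A2). Suppose that $f$ is spherically symmetric and twice continuously differentiable, with $\Delta f<0$ for $|x|<r_0$ and $\Delta f>0$ for $|x|>r_0$. Then, for every $\tau>0$, the infimum of $\tau\gamma$ over tame schemes that are $\tau$-precise on $\mathbb R^p$ is*

$$\Gamma_f=\frac{4\operatorname{tr}I}{\int|\Delta f|}.\tag{11}$$

*It is approached by anchored posteriors of case (L).*

The nearly optimal anchors are smoothed indicators of a ball of radius $r_0$. For $p=1$ this is the modal interval criterion of Chernoff (1964), and (11) becomes $I/\max|f'|$. The value is $2\sqrt3$ for the logistic family and $4\pi/(3\sqrt3)$ for the Cauchy family.

For the normal mean with identity covariance, $\Delta f=(|x|^2-p)f$. Let $k_p$ be the $\chi^2_p$ density. Since $(2tk_p(t))'=(p-t)k_p(t)$, we have $\int|\Delta f|=4p\,k_p(p)$, and so

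$$\Gamma_f=1/k_p(p).$$

This equals $\sqrt{2\pi e}$ for $p=1$ and $2e$ for $p=2$, and it is asymptotic to $2\sqrt{\pi p}$.

For $p=1$, the formulas in Sect. 6 of GB show that the $R^{(\alpha)}$-posterior with a proper prior has $\tau\gamma=2(1+\alpha)^{3/2}/\alpha$. The efficiency of its mean is $\{1+\alpha^2/(1+2\alpha)\}^{-3/2}$. Table 1 shows that the anchored posterior improves both quantities at once.

**Table 1** Asymptotic comparison for a univariate normal mean

| Posterior | $\tau\gamma$ | Efficiency of the mean |
|---|---|---|
| $R^{(0.1)}$ | 23.07 | 98.8% |
| $R^{(0.25)}$ | 11.18 | 94.1% |
| $R^{(0.5)}$ | 7.35 | 83.8% |
| $R^{(1)}$ | 5.66 | 65.0% |
| Anchored | arbitrarily close to $\sqrt{2\pi e}\approx4.13$ | 100% |

An unknown variance changes the picture.

**Theorem 5** *In the model $N(m,\sigma^2)$, a tame scheme that is $\tau$-precise on $\{m\in\mathbb R,\ \sigma_0^2\le\sigma^2\le\sigma_1^2\}$, where $0<\sigma_0<\sigma_1$, satisfies*

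$$\tau\gamma\ge\log(\sigma_1/\sigma_0).$$

*Consequently no tame scheme is $\tau$-precise on the whole normal model, for any finite $\tau$.*

## 7 Concluding remarks

Additivity, bounded pseudo-influence and full efficiency are compatible in regular models. For tame losses, the trade-off that remains is between sensitivity and posterior spread, and it is described by the single constant $\Gamma$.

The results are first-order statements at a fixed parameter value and in fixed dimension. Close to the threshold $\eta$ must be small, and the convergence in (9) may then be slow. We have not studied finite-sample performance or coverage under misspecification. The lower bound concerns the sensitivity of the joint posterior, which is the object being updated, and its proof uses tameness. We make no claim for gains that violate (3), or about whether the infimum is attained.

## Appendix: Proofs

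Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line.

**Lemma 1** *Let $\Theta$ be compact. There is a bounded measurable vector function $b$ such that $\beta(c)=P_cb$ and its Jacobian $\dot\beta$ satisfy*

$$|\beta(\theta)-\beta(c)|\ge|\theta-c|,\qquad|\dot\beta(c)e|\ge|e|\qquad(\theta,c\in\Theta,\ e\in\mathbb R^p).$$

*The score $B_c(x)=-\frac12|b(x)-\beta(c)|^2$ has $D_B(\theta,c)\ge\frac12|\theta-c|^2$, and a multiple of it is an anchor score.*

*Proof* The triples $(\theta,c,e)$ with $|e|=1$ and $\theta-c=|\theta-c|e$ form a compact set. Map such a triple to $\int_0^1\partial_ef_{c+t(\theta-c)}dt\in L_1$. This map is continuous. Its value is $(f_\theta-f_c)/|\theta-c|$ or $\partial_ef_c$, and so is nonzero by (A1).

Each point of the image pairs nontrivially with some bounded function. By compactness finitely many such functions suffice, with a uniform lower bound, and rescaling them gives $b$. Finally, $D_B=\frac12|\beta(\theta)-\beta(c)|^2$ and $H\le C|\theta-c|^2$. □

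### Proof of Theorem 1

*Step 1: Sensitivity and tameness.* The bound on $\gamma(q)$ follows from $|v_z|\le\eta$.

For $a\le1$, the function $\operatorname{clip}(e^t-1;a)$ is 2-Lipschitz in $t$ and 1-Lipschitz in $a$. Also $w$ is 1-Lipschitz in $c$. Hence

$$|v_z(x)-v_{z'}(x)|\le\min\{w(c,x)+w(c',x),\ CM_K(x)|z-z'|\}\tag{12}$$

for any compact convex $K\subset\Omega$ containing $\theta,c,\theta',c'$.

Put $g=(1+\eta)S+v$. We bound the minimum in (12) by the geometric mean and use $W(M)\le1/M$. In case (C) this shows that $g$ is bounded and uniformly $\frac12$-Hölder on $Z$.

In case (L), partition the range of $c$ into cubes of diameter one with centres $c_j$. Let $Z_j$ be the corresponding pieces of $Z$. For $z,z'\in Z_j$, the factor $M_K(x)$ may be replaced by the smaller of $\bar M(|x-c|)$ and $\bar M(|x-c'|)$. Moreover $w(c,x)\le e^{-|x-c|}W(\bar M(|x-c|))$. Treating $\rho$ by the same geometric mean, we obtain

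$$|g(z,x)|\le E_j(x),\qquad|g(z,x)-g(z',x)|\le E_j(x)|z-z'|^{1/2},$$

with $E_j(x)=Ce^{-|x-c_j|/2}$. Case (C) has the same form, with one piece and a constant $E_j$.

Dudley's entropy bound (van der Vaart and Wellner 1996, Sect. 2.2) gives

$$E\sup_{z\in Z_j}\Big|\sum_i\zeta_ig(z,x_i)\Big|^2\le C\sum_iE_j(x_i)^2.$$

Since $\sum_jE_j^2$ is bounded, summing over $j$ proves (3).

*Step 2: The expected gain.* Write $z_0=(\theta_0,\theta_0)$, and let the subscript 0 stand for $\theta_0$. Put $m_z=q(z,\cdot)-q(z_0,\cdot)$ and $Q(z)=P_0m_z$. Then

$$Q(z)=-(1+\eta)D_S(\theta_0,c)+U(z),\qquad U(z)=(P_0-P_c)v_z-\tfrac12P_cv_z^2.$$

Let $y=\sqrt{f_0/f_c}-1$. Since $f_0/f_c-1=2y+y^2$ and $H(\theta_0,c)=2P_cy^2$,

$$U(z)=H(\theta_0,c)-\tfrac12P_c(v_z-2y)^2+P_c(v_zy^2).\tag{13}$$

It follows that $U\le(1+\eta/2)H$. Also $U\le2\eta\le\delta$ directly from its definition. By (5),

$$Q(z)\le-\tfrac\eta2D_S(\theta_0,c).$$

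If $c=\theta_0$ and $\theta\ne\theta_0$, then $Q(z)=-\frac12P_0v_z^2<0$. So the continuous function $Q$ is negative except at $z_0$. In case (L), $H(\theta_0,c)\to4$ as $|c|\to\infty$. In both cases $Q$ is therefore bounded away from zero outside each neighbourhood of $z_0$.

Now let $z\to z_0$. For each $x$ the clipping is eventually inactive. By (12) and dominated convergence,

$$v_z=(\theta-c)^Tu_0+o(|z-z_0|)\quad\text{in }L_2(P_0).$$

Differentiability of the root density gives

$$2y\sqrt{f_c}=(\theta_0-c)^Tu_0\sqrt{f_0}+o(|z-z_0|)\quad\text{in }L_2(\mu).$$

Since $v_z\to0$ boundedly, the second expansion also gives $\int|v_z|(\sqrt{f_0}-\sqrt{f_c})^2d\mu=o(|z-z_0|^2)$. This disposes of the last term of (13), and allows $v_z\sqrt{f_c}$ to be replaced by $v_z\sqrt{f_0}$ in the middle term. Thus

$$Q(z)=-\tfrac12(\theta-\theta_0)^TI_0(\theta-\theta_0)-\{(1+\eta)D_S(\theta_0,c)-H(\theta_0,c)\}+o(|z-z_0|^2).\tag{14}$$

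Near $\theta_0$ the term in braces is at least $\eta H(\theta_0,c)$. It is at most $C|c-\theta_0|^2$, because

$$D_S(\theta_0,c)\le D_S(\theta_0,c)+D_S(c,\theta_0)=\langle S_0-S_c,f_0-f_c\rangle.$$

Hence $-C|z-z_0|^2\le Q(z)\le-\kappa|z-z_0|^2$ for $|z-z_0|\le t_0$. We take $t_0<1$ so small that, on this ball, the prior density lies between two positive constants.

*Step 3: The empirical gain.* Let $\mathbb G_n$ be the empirical process, and put

$$L_n(z)=\sum_im_z(X_i)=nQ(z)+\sqrt n\,\mathbb G_nm_z.$$

By (12), near $z_0$ the function $g$ is Lipschitz in $z$ with a square integrable envelope. Two standard facts about such classes apply (van der Vaart 1998, Lemma 19.31 and the proof of Corollary 5.53). First,

$$E\sup_{|z-z_0|\le t}|\mathbb G_nm_z|\le Ct\qquad(t\le t_0).$$

Second, with $h=(h_1,h_2)=\sqrt n(z-z_0)$, we have $\sqrt n\,\mathbb G_nv_z=(h_1-h_2)^T\Delta_n+o_P(1)$ uniformly on bounded sets of $h$.

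Apply the first fact and Markov's inequality on the shells $2^{j-1}<|h|\le2^j$. The resulting probabilities are summable, so

$$\sup_{|z-z_0|\le t_0}\big\{\sqrt n|\mathbb G_nm_z|-\tfrac\kappa2|h|^2\big\}=O_P(1).$$

Outside this ball, tameness gives $L_n/n-Q\to0$ uniformly in probability. With $d(z)=\min(|z-z_0|,1)$ we conclude that, uniformly in $z$,

$$\begin{aligned}L_n(z)&\le-\kappa nd(z)^2+O_P(1)&&\text{on }Z,\\L_n(z)&\ge-Cnd(z)^2-O_P(1)&&\text{if }d(z)\le t_0.\end{aligned}\tag{15}$$

*Step 4: Conclusion.* By (15), the posterior density of $h$ is at most $O_P(1)e^{-\kappa|h|^2/\tau}$ on $|h|\le t_0\sqrt n$. The rest of $Z$ contributes an exponentially small amount to the mass and to the first moment.

On a fixed box $|h_1|,|h_2|\le K$, (14) and the second fact give

$$L_n(z)=h_1^T\Delta_n-\tfrac12h_1^TI_0h_1+R_n(h_2)+o_P(1),$$

where $R_n$ does not involve $h_1$. The prior density is asymptotically constant on the box. Conditionally on the box, the law of $h_1$ is therefore within $o_P(1)$ in total variation of $N(I_0^{-1}\Delta_n,\tau I_0^{-1})$ conditioned on $|h_1|\le K$. Letting $K\to\infty$ and using the tail bounds proves (9) and the assertion about the mean. □

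### Proof of Theorem 2

Write $\varepsilon=\varepsilon_n$, $r_n=n^{-1/2}+\varepsilon\omega(\varepsilon)$ and $d=d(z)$. Let $M$ be $M_\Theta(x)$ in case (C) and $\bar M(|x-c|)$ in case (L). Since $|\theta-c|\le2d$,

$$|v_z(x)|\le\min\{W(M),4Md\}.$$

If $M>\omega(\varepsilon)$, then $W(M)\le\varepsilon$ by the definition of $W$. Hence $|v_z(x)|\le4d\,\omega(\varepsilon)+\varepsilon$ for every $x$. Also $|S_c-S_0|\le Cd$.

The replacements therefore change $L_n(z)$ by at most

$$Cn(dr_n+r_n^2)\le\tfrac\kappa2nd^2+C'nr_n^2.$$

So (15) holds for the altered sample, with new constants and with $O_P(1)$ replaced by $O_P(1)+Cnr_n^2$.

For small $\varepsilon_0$ and large $n$ we have $r_n\le t_0$, and the ball $d\le r_n$ has prior mass at least $\kappa r_n^{2p}$. Bounding the normalizing constant from below on this ball gives

$$\int_{|z-z_0|>Kr_n}|z-z_0|\,d\tilde\Pi_n\le O_P(1)\,r_n^{-2p}e^{Cnr_n^2}\Big\{\int_{y\in\mathbb R^{2p},\,|y|>Kr_n}|y|e^{-\kappa n|y|^2}dy+e^{-\kappa nt_0^2}\Big\}.$$

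Since $nr_n^2\ge1$, the first term contributes $O_P(r_n)$ for a large fixed $K$. The second is exponentially small when $\varepsilon_0$ is small enough. □

### Proof of Theorem 3

We suppress the dependence of the ingredients on $n$. In the decomposition of the gain, $a'(x)$ cancels from (1), and $e^{na(z)}$ can be absorbed into the prior. Since $g$ is bounded and the posterior is proper, we may assume that $q=g$ and that $\Pi$ is a probability measure.

Define

$$\bar g_X(x)=\int g(z,x)\,\Pi(dz\mid X),\qquad s_{n,\theta}(x)=E_\theta\,\bar g_X(x),$$

$$F_n(\theta)=\frac1n\log\int e^{nP_\theta g(z,\cdot)}\,\Pi(dz).$$

Each $s_{n,\theta}$ is an average of the functions $g(z,\cdot)$. Hence $|s_n|\le T$ and $\gamma(s_n)\le\gamma$. The $F_n$ are uniformly bounded and uniformly Lipschitz on $\Theta$.

*Step 1: Approximate propriety.* Let $\hat F_n$ be defined like $F_n$, with the empirical measure $\mathbb P_n$ in place of $P_\theta$. Jensen's inequality under the posterior gives

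$$F_n(\theta')-\hat F_n\ge(P_{\theta'}-\mathbb P_n)\bar g_X.$$

Both $|\hat F_n-F_n(\theta)|$ and $|(\mathbb P_n-P_\theta)\bar g_X|$ are at most $\sup_z|(\mathbb P_n-P_\theta)g(z,\cdot)|$. By symmetrization and (3), this supremum has $P_\theta$-mean at most $2T/\sqrt n$. Thus

$$F_n(\theta')-F_n(\theta)\ge\langle s_{n,\theta},f_{\theta'}-f_\theta\rangle-4T/\sqrt n.\tag{16}$$

*Step 2: A coupling identity.* For $\theta\ne\theta'$ in $\Theta$, let $k_\pm=(f_{\theta'}-f_\theta)_\pm$, $\lambda=\int k_\pm\,d\mu$ and $\xi=k_-/f_\theta$. Draw $X$ from $P_\theta^n$. Form $X'$ by independently replacing each $X_i$, with probability $\xi(X_i)$, by a draw from $k_+/\lambda$. This is the maximal coupling of each coordinate, so $X'\sim P_{\theta'}^n$ and the construction is symmetric in $\theta$ and $\theta'$.

Conditioning on $X$,

$$E\Big[\sum_i\{\bar g_X(X_i')-\bar g_X(X_i)\}\,\Big|\,X\Big]=\frac{\langle\bar g_X,k_+\rangle}{\lambda}\sum_i\xi(X_i)-\sum_i\xi(X_i)\bar g_X(X_i).$$

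The right side differs from $n\langle\bar g_X,f_{\theta'}-f_\theta\rangle$ by at most

$$nT|(\mathbb P_n-P_\theta)\xi|+n\sup_z\big|(\mathbb P_n-P_\theta)\{\xi g(z,\cdot)\}\big|.$$

We have $\xi\le|\log f_{\theta'}-\log f_\theta|\le|\theta'-\theta|M_\Theta$. So the first term has mean at most $C\sqrt n|\theta'-\theta|$.

For the second term, symmetrize, write $\xi=\int_0^11\{\xi>t\}dt$, and apply (3) to the points with $\xi(X_i)>t$. Its mean is at most

$$2T\sqrt n\int_0^1P_\theta(\xi>t)^{1/2}dt\le C\sqrt n|\theta'-\theta|,$$

by the third moment in (A1). The same estimates hold with the two samples exchanged.

Let $J$ be the sum of the two Kullback–Leibler divergences between $\Pi(\cdot\mid X)$ and $\Pi(\cdot\mid X')$. The normalizing constants cancel, leaving

$$J=\sum_i\{(\bar g_{X'}-\bar g_X)(X_i')-(\bar g_{X'}-\bar g_X)(X_i)\}.$$

Therefore, uniformly on $\Theta$,

$$EJ=n\langle s_{n,\theta'}-s_{n,\theta},f_{\theta'}-f_\theta\rangle+O(\sqrt n|\theta'-\theta|).\tag{17}$$

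*Step 3: Curvature.* Fix an interior point $\theta$ and a vector $e\ne0$, and take $\theta'=\theta+te/\sqrt n$. By (A1), $P_{\theta'}^n$ is contiguous to $P_\theta^n$. So (10) also holds for $X'$, with the same matrix $V(\theta)$.

Let $\epsilon>0$. By regularity there is an $R$, not depending on $t$, such that $\sqrt n\{\hat\theta_n(X')-\hat\theta_n(X)\}$ lies within $R$ of $te$ with probability at least $1-\epsilon-o(1)$. The Kullback–Leibler divergence decreases under marginalization and is jointly lower semicontinuous. Its symmetrized value for $N(0,V)$ and $N(y,V)$ is $y^TV^{-1}y$. Hence

$$\liminf_nEJ\ge(1-\epsilon)\min_{|y-te|\le R}y^TV(\theta)^{-1}y,$$

and consequently

$$\liminf_{t\to\infty}\ \liminf_{n\to\infty}\ t^{-2}EJ\ge\tau^{-1}e^TI(\theta)e.\tag{18}$$

Let $\phi\ge0$ be smooth with compact support in the interior of $\Theta$. A change of variables and (A2) give, as $a\to0$ and uniformly over measurable $s$ with $|s|\le T$,

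$$\frac1{a^2}\int\phi(\theta)\langle s_{\theta+ae}-s_\theta,f_{\theta+ae}-f_\theta\rangle d\theta=-\int\langle s_\theta,\partial_e(\phi\,\partial_ef_\theta)\rangle d\theta+o(1).\tag{19}$$

Pass to a subsequence along which $F_n\to F$ uniformly and $s_n\to s$ weak-star in $L_\infty(d\theta\otimes\mu)$. The latter is possible by weak compactness in $L_2$ of an equivalent finite measure. Apply (16) first to a countable dense set of $\theta'$. We find that, for almost every $\theta$ and every $\theta'$,

$$F(\theta')-F(\theta)\ge\langle s_\theta,f_{\theta'}-f_\theta\rangle.\tag{20}$$

Next integrate (17) against $\phi/t^2$ and use (19) with $a=t/\sqrt n$. The remainder in (17) contributes $O(1/t)$. Let $n\to\infty$ and then $t\to\infty$. Since $J\ge0$, Fatou's lemma and (18) yield

$$-\int\langle s_\theta,\partial_e(\phi\,\partial_ef_\theta)\rangle d\theta\ge\frac1\tau\int\phi\,e^TIe\,d\theta.\tag{21}$$

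The function $F$ is Lipschitz, so (20) implies $\nabla F=\langle s_\theta,\nabla f_\theta\rangle$ almost everywhere. Thus (21) can be written as

$$\int F\,\partial_e^2\phi\,d\theta\ge\int\phi\,\big\{\langle s_\theta,\partial_e^2f_\theta\rangle+\tau^{-1}e^TIe\big\}d\theta.\tag{22}$$

*Step 4: Smoothing.* Let $Y$ have a smooth density with compact support in the interior of $\Theta$. For small $r>0$ and $c\in\Theta$, put $c_Y=(1-r)c+rY$ and

$$S^0_c(x)=Es_{c_Y}(x),\qquad F^0(c)=EF(c_Y).$$

By Mazur's lemma, some convex combinations of the $s_n$ converge to $s$ almost everywhere. For $x$ outside a $\mu$-null set, their smoothed versions then converge to $S_c^0(x)$ at every $c$. On the null set, replace $x$ by a fixed point outside it. This gives $\gamma(S^0)\le\gamma$. Both $S^0$ and $F^0$ are smooth in $c$, and the derivatives of $S^0$ are bounded uniformly in $x$.

In the rest of this proof, $o(1)$ refers to $r\to0$ and is uniform on $\Theta$. We have $\nabla F^0(c)=(1-r)E\langle s_{c_Y},\nabla f_{c_Y}\rangle$. So the continuously differentiable vector

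$$\ell(c)=\nabla F^0(c)-\langle S_c^0,\nabla f_c\rangle$$

is $o(1)$. With $b$ and $\dot\beta=\dot\beta(c)$ from Lemma 1, set

$$S_c^1(x)=S_c^0(x)+\ell(c)^T(\dot\beta^T\dot\beta)^{-1}\dot\beta^Tb(x)+a_1(c),$$

where $a_1(c)$ is chosen so that $P_cS^1_c=F^0(c)$. Then $S^1$ is bounded and Lipschitz, $\gamma(S^1)\le\gamma+o(1)$, and $\langle S_c^1,\nabla f_c\rangle=\nabla F^0(c)$. Its divergence is

$$D_{S^1}(\theta,c)=F^0(\theta)-F^0(c)-\langle S_c^1,f_\theta-f_c\rangle.$$

We need a local and a global bound for this divergence.

For the local bound, note that $D_{S^1}(\cdot,c)$ and its gradient vanish at $c$. Apply (22) with $\phi$ equal to the density of $c_Y$. By (A2), the Hessian at $c$ is at least $I(c)/\tau-o(1)$. For fixed $r$, the Hessian is jointly continuous in $(\theta,c)$.

For the global bound, averaging (20) at the pair $(c_Y,\theta_Y)$ gives

$$D_{S^1}(\theta,c)\ge E\langle s_{c_Y},f_{\theta_Y}-f_{c_Y}\rangle-\langle S_c^1,f_\theta-f_c\rangle.$$

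As a function of $\theta$, the right side and its gradient vanish at $c$. Its Hessian is

$$(1-r)^2E\langle s_{c_Y},\nabla^2f_{\theta_Y}\rangle-\langle S_c^1,\nabla^2f_\theta\rangle,$$

which is $o(1)$ throughout $\Theta^2$ by (A2). Hence $D_{S^1}\ge-o(1)|\theta-c|^2$.

Fix $\epsilon>0$ and let $S=\tau(S^1+\epsilon B)$. For small $r$, the global bound gives $D_S\ge\tau\epsilon|\theta-c|^2/4$ on $\Theta^2$. The local bound and (4) give $D_S\ge H$ in a neighbourhood of the diagonal. So $S$ is an anchor score, and

$$\Gamma(\Theta)\le\tau\{\gamma+o(1)+\epsilon\gamma(B)\}.$$

Let $r\to0$ and then $\epsilon\to0$. □

### Proof of Theorem 4

We begin with an observation valid in any model. Let $S$ be an anchor score on a compact set, and write $\gamma=\gamma(S)$. Fix $c_*$ and $x_*$, and put

$$s_c(x)=S_c(x)-S_c(x_*)-S_{c_*}(x)+S_{c_*}(x_*),\qquad F(\theta)=P_\theta(S_\theta-S_{c_*}).$$

Then $|s|\le\gamma$, $\gamma(s)=\gamma$, and each $s_c$ has oscillation at most $\gamma$. Inequality (20) holds because $D_S\ge0$. Near the diagonal,

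$$\langle s_\theta-s_c,f_\theta-f_c\rangle=D_S(\theta,c)+D_S(c,\theta)\ge2H(\theta,c).$$

By (4) and (19), inequalities (21) and (22) therefore hold with $\tau=1$.

*Lower bound.* Let $\Theta_R$ be the ball of radius $R$ and let $S$ be an anchor score on it. Take $\phi(\theta)=R^{-p}\phi_1(\theta/R)$, where $\phi_1$ is a smooth probability density with compact support in the open unit ball. Since $\int\Delta f=0$, both parts of $\Delta f$ have mass $A=\frac12\int|\Delta f|$. Let $Y$ and $Y'$ be independent, with densities $(\Delta f)_-/A$ and $(\Delta f)_+/A$.

Summing (21) over the coordinate directions gives

$$\operatorname{tr}I\le A\,E\int\phi(\theta)\{s_\theta(\theta+Y)-s_\theta(\theta+Y')\}d\theta+O(\gamma/R).$$

By symmetry we may replace $(Y,Y')$ by $(-Y,-Y')$. After shifting the variable of integration, and writing $\theta'=\theta+Y+Y'$, this gives

$$\operatorname{tr}I\le A\,E\int\phi(\theta')\{s_{\theta'}(\theta+Y')-s_{\theta'}(\theta+Y)\}d\theta+O(\gamma/R).$$

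Each expression in braces is at most $\gamma$. Their sum is a double difference as in (2), and so is also at most $\gamma$. Add the two inequalities, using the bound on the sum for the common weight $\min\{\phi(\theta),\phi(\theta')\}$. We obtain

$$2\operatorname{tr}I\le A\gamma\Big\{1+E\int|\phi(\theta')-\phi(\theta)|d\theta\Big\}+O(\gamma/R).$$

The expectation tends to zero as $R\to\infty$. Hence $\liminf_R\Gamma(\Theta_R)\ge2\operatorname{tr}I/A=\Gamma_f$. Theorem 3, applied to each ball, gives $\tau\gamma\ge\Gamma_f$ for every tame scheme that is $\tau$-precise on $\mathbb R^p$.

*Upper bound.* The integral of $\Delta f$ over every centred ball is negative. By the divergence theorem, $f$ is strictly decreasing in $|x|$.

Fix $k>\operatorname{tr}I/A$. Let $\rho$ equal $k$ for $|x|\le r_0$, vanish for $|x|\ge r_0+\epsilon$, and be linear in $|x|$ in between. For $S_c(x)=\rho(x-c)$ we have $\gamma(S)\le2k$ and

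$$D_S(\theta,c)=G(0)-G(\theta-c),\qquad G=\rho*f.$$

A centred ball has strictly larger $f$-mass than each of its translates, so $G(t)<G(0)$ for $t\ne0$. Also $G(t)\to0$ as $|t|\to\infty$.

By spherical symmetry, $I$ and $-\nabla^2G(0)$ are multiples of the identity. The trace of the latter is $-\int\rho\,\Delta f$, which tends to $kA>\operatorname{tr}I$ as $\epsilon\to0$. For small $\epsilon$, (4) then shows that $D_S\ge H$ near the diagonal. So $S$ is an anchor score of case (L). Apply Theorem 1, and let $\eta\to0$ and $k\downarrow\operatorname{tr}I/A$. □

### Proof of Theorem 5

Write $\nu=\sigma^2$, and let $S$ be an anchor score on $\Theta_R=[-R,R]\times[\sigma_0^2,\sigma_1^2]$. Define $s$, $F$ and $\gamma=\gamma(S)$ as at the start of the previous proof. By (20), $F$ has oscillation at most $\gamma$, and $F(c_*)=0$.

The normal density satisfies $\partial_m^2f=2\partial_\nu f$. Hence $\langle s,\partial_m^2f\rangle=2\partial_\nu F$ almost everywhere. Inequality (22) in the direction of $m$ becomes

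$$\int\frac\phi\nu\,d\theta\le\int F\,\partial_m^2\phi\,d\theta-2\int\phi\,\partial_\nu F\,d\theta.$$

Take $\phi=R^{-1}\phi_1(m/R)\phi_2(\nu)$, where $\phi_1$ is a smooth probability density with compact support in $(-1,1)$. Let $\phi_2$ increase to the indicator of $(\sigma_0^2,\sigma_1^2)$. We obtain

$$2\log(\sigma_1/\sigma_0)\le O(\gamma/R^2)+2\gamma.$$

Thus $\liminf_R\Gamma(\Theta_R)\ge\log(\sigma_1/\sigma_0)$, and Theorem 3 gives the first assertion. The second follows on letting $\sigma_1/\sigma_0\to\infty$, since a tame scheme has sensitivity at most $4T$. □

## References

Baraud, Y., Birgé, L. (2020). Robust Bayes-like estimation: Rho-Bayes estimation. *Annals of Statistics*, *48*, 3699–3720.

Basu, A., Harris, I. R., Hjort, N. L., Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, *85*, 549–559.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics*, *5*, 445–463.

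Bissiri, P. G., Holmes, C. C., Walker, S. G. (2016). A general framework for updating belief distributions. *Journal of the Royal Statistical Society B*, *78*, 1103–1130.

Broniatowski, M., Keziou, A. (2009). Parametric estimation and tests through divergences and the duality technique. *Journal of Multivariate Analysis*, *100*, 16–36.

Cherfi, M. (2011). On Bayesian estimation via divergences. arXiv:1112.5854.

Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, *16*, 31–41.

Chernozhukov, V., Hong, H. (2003). An MCMC approach to classical estimation. *Journal of Econometrics*, *115*, 293–346.

Foulds, J., Geumlek, J., Welling, M., Chaudhuri, K. (2016). On the theory and practice of privacy-preserving Bayesian data analysis. arXiv:1603.07294.

Fujisawa, M., Adachi, M., Matsubara, T. (2026). Generalised robust Bayes for joint inference of model and contamination. arXiv:2607.25665.

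Ghosh, A., Basu, A. (2016). Robust Bayes estimation using the density power divergence. *Annals of the Institute of Statistical Mathematics*, *68*, 413–437.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association*, *69*, 383–393.

Hooker, G., Vidyashankar, A. N. (2014). Bayesian model robustness via disparities. *TEST*, *23*, 556–584.

Jewson, J., Ghalebikesabi, S., Holmes, C. (2023). Differentially private statistical inference through β-divergence one posterior sampling. arXiv:2307.05194.

Liese, F., Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory*, *52*, 4394–4412.

Marusic, J., Avella Medina, M., Rush, C. (2025). A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358.

Matsubara, T., Knoblauch, J., Briol, F.-X., Oates, C. J. (2022). Robust generalised Bayesian inference for intractable likelihoods. *Journal of the Royal Statistical Society B*, *84*, 997–1022.

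Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research*, *22*(168), 1–53.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, *66*, 783–801.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Wang, Y.-X., Fienberg, S. E., Smola, A. (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. arXiv:1502.07645.

Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Annals of Statistics*, *15*, 642–656.
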